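\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\hth}{\hat{\theta}}

\begin{document}

\title[A Causal Variance Bound]{A Causal Variance Bound for Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inequality of \citet{vD51} bounds the variance of the Mann--Whitney statistic using only the effect size and the size of the smaller group. It treats the two groups as independent samples from infinite populations. We find its counterpart for a randomized experiment on part or all of a finite population. The bound holds in finite samples, for any bounded rule for comparing outcomes and any heterogeneity of treatment effects. Its leading constant is sharp for every allocation and sampling fraction, and no other estimator has a smaller worst-case risk in large samples. The least favorable population changes form when both groups exceed one third of the population. With equal groups, Wilcoxon's null variance is therefore the largest possible variance once two thirds of the population are in the experiment. In that regime the worst-case variance at a given effect size is determined by Razborov's minimal density of triangles in a graph.
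\end{abstract}

\maketitle

\section{Introduction}

The two-sample statistic of \citet{Wil45} and \citet{MW47} estimates the probability that a treated unit does better than a control unit. It requires only a rule for comparing two outcomes, and for that reason it is also used with ordinal, multivariate and prioritized endpoints \citep{Buy10}. Under random sampling its largest possible variance has been known since \citet{vD51}. That variance exceeds the one on which Wilcoxon's test is based, so the test can reject too often when treated and control units win equally often but have different outcome distributions \citep{Pra64}.

\citet{IM21} separate the uncertainty due to sampling from the uncertainty due to random assignment. Their causal bootstrap takes the two marginal distributions of the potential outcomes as given and looks for the least favorable coupling between them. For a bounded comparison one can go a step further and ask: \emph{which population is least favorable when the marginals are free as well, and how does the answer change as design uncertainty replaces sampling uncertainty?} For the average effect on a bounded outcome nothing changes, because the worst case is a population with no effect, where the sampling and causal variances agree. We show that for pairwise comparisons there are two distinct regimes.

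Consider $N$ units with fixed potential outcomes $Y_i(0),Y_i(1)$ in an arbitrary set $\mathcal Y$, and a comparison rule $h:\mathcal Y^2\to[0,1]$. The leading case is the Mann--Whitney rule $h(y_1,y_0)=\one\{y_1>y_0\}+\frac12\one\{y_1=y_0\}$ for scalar outcomes, but $h$ need not be transitive or antisymmetric. With $A_{ij}:=h(Y_i(1),Y_j(0))$, the estimand is
\begin{equation}\label{theta}
\theta:=\frac1{N(N-1)}\sum_{i\ne j}A_{ij}.
\end{equation}
A simple random sample of $n\le N$ units is split at random into a treated group $\cT$ of size $n_1\ge1$ and a control group $\cC$ of size $n_0=n-n_1\ge1$. The estimator
\[
\hth:=\frac1{n_0n_1}\sum_{i\in\cT}\sum_{j\in\cC}A_{ij}
\]
uses only observed outcomes and is unbiased for $\theta$.

\subsection{The Worst Case under Sampling and under Design Uncertainty}

The answer is simplest for equal groups. Write $q:=n/N$ for the sampling fraction, so that $q\to0$ is pure sampling uncertainty and $q=1$ is pure design uncertainty. To first order, the sharp bound is
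\begin{equation}\label{headline}
n\V(\hth)\le\max\left\{2-q,\ \tfrac43\right\}\theta(1-\theta).
\end{equation}
At $q=0$ this is van Dantzig's bound. The constant falls as $q$ increases, and it stops falling at $q=2/3$. Below that point the worst case is a population in which one group alone decides every comparison. Above it, a population with no treatment effect and no ties is a worst case. Wilcoxon's critical values are then asymptotically valid for the hypothesis $\theta=1/2$, whatever the outcomes and the comparison rule.

Theorem \ref{bound_thm} gives an exact finite-sample form of (\ref{headline}) and extends it to unequal groups. If the groups are unequal and each exceeds a third of the population, a least favorable population has infinitely many tiers whose sizes decrease geometrically. Section \ref{large_sec} gives the worst-case variance at a fixed effect size, the minimax risk over all estimators, and the worst-case size of Wilcoxon's test.

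\subsection{Notation}

Let $\pi_w:=n_w/N$, $m:=\min\{n_0,n_1\}$ and $B_{ij}:=A_{ij}-\theta$. Angle brackets denote an average over all choices of \emph{distinct} units for the indices inside them, so that $\av{A_{ij}}=\theta$. The centered row and column means are
\[
f_i:=\frac1{N-1}\sum_{j\ne i}B_{ij},\qquad g_i:=\frac1{N-1}\sum_{j\ne i}B_{ji}.
\]
Unless stated otherwise, probabilities and variances refer to the random choice of $(\cT,\cC)$, and a supremum over populations also ranges over comparison rules. It therefore ranges over all arrays $A$ with entries in $[0,1]$.

\section{The Causal Bound for Pairwise Comparisons}\label{bound_sec}

\subsection{The Exact Variance of the Estimator}

For $N\ge4$, a least squares fit of row and column effects gives
\begin{equation}\label{decomp}
B_{ij}=a_i+b_j+\rho^+_{ij}+\rho^-_{ij}\qquad(i\ne j),
\end{equation}
where $\sum a_i=\sum b_i=0$, the array $\rho^+$ is symmetric, $\rho^-$ is antisymmetric, and both have zero row sums. Let $S_a^2$, $S_b^2$, $S^2_{a+b}$ and $S_{ab}$ be the population variances and covariance, with divisor $N-1$, and let $D_\pm:=\langle(\rho^\pm_{ij})^2\rangle$. Then
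\begin{equation}\label{exact}
\V(\hth)=\frac{S_a^2}{n_1}+\frac{S_b^2}{n_0}-\frac{S^2_{a+b}}N
+\frac{(N-n)(D_++D_-)}{n_0n_1(N-2)}+\frac{2(n_0-1)(n_1-1)D_+}{n_0n_1(N-2)(N-3)}.
\end{equation}
Appendix \ref{moment_app} has the calculation; for $n=N$ an equivalent formula is given by \citet{CL26}. The first three terms have the form of Neyman's variance for a difference in means. If $\pi_0$ and $\pi_1$ are bounded away from zero, then uniformly over populations
\begin{equation}\label{leading}
N\V(\hth)=\frac1N\sum_{i=1}^NQ(f_i,g_i)+O(N^{-1}),\qquad
Q(x,y):=\frac{x^2}{\pi_1}+\frac{y^2}{\pi_0}-(x+y)^2.
\end{equation}

\subsection{The Classical Bound}

For two independent samples, van Dantzig's bound is $\theta(1-\theta)/m$. If the treated group is the smaller one, it is attained when each treated outcome lies either above all control outcomes or below all of them. The bound rests on an inequality for a single pair of units,
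\begin{equation}\label{pair}
\av{B_{ij}^2}\le\theta(1-\theta),
\end{equation}
which holds because $A_{ij}^2\le A_{ij}$. In an experiment each unit can appear on either side of a comparison, and this produces the cross term in $Q$. Inequality (\ref{pair}) does not control that term sharply.

\subsection{The Causal Bound}

The missing restriction involves three units at a time.

\begin{lem}\label{triple_lem}\textbf{(Three-Unit Inequality)} For every population,
\[
\Delta:=\av{B_{ik}B_{ij}+B_{ik}B_{jk}-B_{ij}B_{jk}}\le\theta(1-\theta).
\]
Equality holds if $A$ takes values in $\{0,1\}$ and, for distinct units, $A_{ij}=A_{jk}$ implies $A_{ik}=A_{ij}$.
\end{lem}

The condition for equality says that winning and losing are both transitive. In terms of row and column means,
\begin{equation}\label{delta_leading}
\Delta=\frac1N\sum_{i=1}^N\left(f_i^2+g_i^2-f_ig_i\right)+O(N^{-1}).
\end{equation}
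To state the main result, put $c_w:=3-1/\pi_w$ and define the continuous function
\begin{equation}\label{Lambda}
\Lambda:=\begin{cases}
\dfrac1{\min\{\pi_0,\pi_1\}}-1&\text{if }\min\{\pi_0,\pi_1\}\le\frac13,\\[12pt]
2-\dfrac23\left(c_0+c_1-\sqrt{c_0^2-c_0c_1+c_1^2}\right)&\text{if }\min\{\pi_0,\pi_1\}\ge\frac13.
\end{cases}
\end{equation}
For equal groups $q\Lambda=\max\{2-q,4/3\}$.

\begin{thm}\label{bound_thm}\textbf{(Causal Variance Bound)} Let $N\ge6$. For every population and all group sizes,
\begin{align}
\V(\hth)&\le\theta(1-\theta)\max\left\{\frac{2m+1}{3m^2},\ \frac{N-m}{m(N-1)}\right\},\label{bound_a}\\
\V(\hth)&\le\theta(1-\theta)\frac{\Lambda}{N-2}.\label{bound_b}
\end{align}
If $n_0=n_1$ or $N\ge3m+1$, then (\ref{bound_a}) is an equality for some population with scalar outcomes, the Mann--Whitney rule, and $0<\theta<1$.
\end{thm}

Theorem \ref{profile_thm} below shows that $\Lambda$ is the best leading constant in every design, including those in which (\ref{bound_a}) is not sharp. When there is no treatment effect and there are no ties, the variance of the Mann--Whitney estimator is
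\[
\sigma_W^2:=\frac{n+1}{12n_0n_1}.
\]

\begin{cor}\label{twothirds_cor}\textbf{(Two-Thirds Rule)} Let $n_0=n_1\ge3$. The maximum of $\V(\hth)$ over all populations equals $\sigma_W^2$ if and only if $n\ge\frac23(N-1)$.
\end{cor}

These are finite-sample statements, so they can be added over independently randomized strata with as few as six units each. They also apply to an imputed population, such as that of the causal bootstrap, when it is resampled with the same group sizes.

\subsection{Least Favorable Populations}\label{tier_sec}

Suppose that $\pi_0,\pi_1\ge1/3$, and let $d_w:=(\Lambda+1-1/\pi_w)^{1/2}$. The second line of (\ref{Lambda}) comes from the identity
\begin{equation}\label{square}
Q(x,y)=\Lambda\,(x^2+y^2-xy)-(d_1x+d_0y)^2,
\end{equation}
which we verify in Appendix \ref{bound_app}. In view of (\ref{leading}) and (\ref{delta_leading}), a population is asymptotically least favorable if it gives equality in Lemma \ref{triple_lem} and makes $d_1f_i+d_0g_i$ vanish. The following construction achieves the first of these.

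Divide $(0,1)$, up to a null set, into countably many open intervals called \emph{tiers}, and give each tier a sign. Place unit $i$ at a point of $((i-1)/N,i/N)$ that belongs to a tier. If that tier is $(l,l')$, set
\[
Y_i(0):=\frac{l+l'}2,\qquad Y_i(1):=Y_i(0)\pm\frac{l'-l}4,
\]
according to its sign, and use the Mann--Whitney rule. Comparisons across tiers are decided by the tiers, and comparisons within a tier by the treatment. The potential outcomes have the isotone coupling used by \citet{IM21}. Ties within a group can be removed by a small perturbation that leaves $A$ unchanged.

\begin{prp}\label{tier_prp}\textbf{(Tiered Populations)} In a tiered population $\Delta=\theta(1-\theta)$. Uniformly over units $i$ in tiers $(l,l')$,
\[
(\theta+f_i,\ 1-\theta-g_i)=\begin{cases}(l',l)+O(N^{-1})&\text{in a positive tier,}\\
(l,l')+O(N^{-1})&\text{in a negative tier.}\end{cases}
\]
As $N\to\infty$, $\theta\to\frac12+\frac12\sum\pm(l'-l)^2$, where the sum runs over the tiers with their signs.
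\end{prp}

It remains to choose the lengths of the tiers, which we do in Section \ref{profile_sec}.

\subsection{Related Literature}

Bounds on the variance of the Mann--Whitney statistic for independent samples go back to \citet{vD51} and \citet{BK57}. \citet{Pra64} computed how far the level of Wilcoxon's test can then exceed its nominal value, and \citet{BM00} and \citet{CR16} restore validity by studentizing. Van Dantzig's bound and Pratt's maximal level are the limits of ours as $q\to0$. \citet{Lei24} discusses the causal interpretation of the estimand.

The combination of sampling and assignment that we use follows \citet{AAIW20} and \citet{IM21}. \citet{AGL14} give sharp variance bounds for the difference in means with fixed marginals. The closest work on pairwise comparisons is \citet{CL26}, who study the estimand (\ref{theta}) with $n=N$. They obtain the exact variance, asymptotic normality, a conservative variance estimator and the optimal covariate adjustment. Our concern is the maximum of that variance. Minimax risks for the average effect on a bounded outcome are studied by \citet{Hul26} and \citet{SDT26a}.

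Several of our tools are borrowed. The decomposition (\ref{decomp}) is a finite-population version of the projection of \citet{Hoe48}. Relating the spread of scores to a count of triples goes back to \citet{KBS40}, who did so for tournaments. The triangle inequalities in Section \ref{profile_sec} are those of \citet{Goo59} and \citet{Raz08}, and a similar scalloped curve bounds the joint range of Kendall's and Spearman's correlations \citep{SPT17}. The proof of the minimax lower bound adapts the argument for the van Trees inequality \citep{GL95}.

\subsection{Comparison to Fisher's Exact Test}

For untied scalar outcomes and the Mann--Whitney rule, Wilcoxon's test is Fisher's randomization test based on $\hth$. \citet{SDT26b} show that with binary outcomes and equal groups, Fisher's test is valid in finite samples for the hypothesis of no average effect. For general comparison rules, however, Corollary \ref{twothirds_cor} concerns the fixed number $\sigma_W^2$, and the permutation variance cannot be substituted for it.

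To see this, let $n=N$ and $n_0=n_1$. Compare outcomes in $\mathbb R^2$ by the coordinatewise order, with score $1/2$ when neither outcome wins. Let half of the units have $Y(1)=(1,4)$ and $Y(0)=(4,1)$, and let the others have $Y(1)=(3,0)$ and $Y(0)=(0,3)$. Then $\hth$ is the share of the first type in $\cT$, so $\theta=1/2$ and $N\V(\hth)\to1/4$. On the other hand,
\[
\hth-\tfrac12=\frac1{m^2}\sum_{i\in\cT}u_i,\qquad u_i:=\sum_{j=1}^N\left(h(Y_i,Y_j)-\tfrac12\right),
\]
where the $Y_i$ are the realized outcomes, and $|u_i|/N\to1/8$ in probability, uniformly in $i$. Thus $N$ times the permutation variance tends to $1/16$. Fisher's two-sided 5\% test rejects with limiting probability $0.33$. The test based on $\sigma_W^2\sim1/(3N)$ is conservative.

\section{Tests and Confidence Intervals}

The bound leads to two procedures that need neither a variance estimate nor resampling. Let $z>0$ be a standard normal critical value. The first procedure is Wilcoxon's test, applied to an arbitrary comparison rule, which rejects $\theta=1/2$ when $|\hth-1/2|>z\sigma_W$. Its worst-case behavior is governed by
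\begin{equation}\label{kappa}
\kappa:=\frac{3\Lambda\,\pi_0\pi_1}{\pi_0+\pi_1},
\end{equation}
the limiting ratio of the largest variance to $\sigma_W^2$. Table \ref{size_tab} evaluates the resulting size, using the formula in Theorem \ref{size_thm}.

\begin{table}[ht]
\caption{Worst-Case Asymptotic Size of Wilcoxon's Two-Sided 5\% Test}\label{size_tab}
\begin{center}
\begin{tabular}{c|cccc}
$n_1:n_0$&$q\to0$&$q=1/2$&$q=2/3$&$q=1$\\\hline
$1:1$&0.110&0.065&0.050&0.050\\
$2:3$&0.144&0.102&0.088&0.064\\
$1:2$&0.166&0.129&0.116&0.090
\end{tabular}
\end{center}
\end{table}

The second procedure is the confidence interval
\begin{equation}\label{ci}
CI:=\left\{t\in[0,1]:\ (\hth-t)^2\le\frac{z^2\Lambda\,t(1-t)}{N-2}\right\},
\end{equation}
which can be used with any allocation and sampling fraction. Its length is at most $z\sqrt{\Lambda/(N-2)}$, a number known before the experiment is run. With equal groups and $n=N$, a given worst-case precision requires about one third fewer units than van Dantzig's bound would suggest.

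\section{Large Sample Theory}\label{large_sec}

We now fix a sequence of designs indexed by $N$.

\begin{ass}\label{design_ass}\textbf{(Design Sequence)} As $N\to\infty$, $n_w/N\to\pi_w>0$ for $w=0,1$.
\end{ass}

In this section $\Lambda$, $Q$, $d_w$ and $\kappa$ are evaluated at these limits. We make no assumption about the potential outcomes.

\subsection{Worst-Case Variance at a Given Effect Size}\label{profile_sec}

Let $V(t)$ be the supremum of $\limsup_NN\V(\hth)$ over sequences of populations with $\theta\to t$. By Theorem \ref{bound_thm}, $V(t)\le\Lambda t(1-t)$.

We need one result from extremal graph theory. For $e\in[0,1)$ let $s\ge1$ be the integer with $1-1/s\le e<1-1/(s+1)$, and put
\begin{equation}\label{gamma}
\ell:=\frac{1+\sqrt{1-e(s+1)/s}}{s+1},\qquad
\gamma(e):=s(s-1)\ell^2\bigl(3-2(s+1)\ell\bigr).
\end{equation}
Also put $\gamma(1):=1$. The theorem of \citet{Raz08} concerns graphs on $N\to\infty$ vertices in which the fraction of pairs that are edges tends to $e$. It states that the fraction of triples that are triangles is at least $\gamma(e)-o(1)$. For $e<1$ this is attained by the complete multipartite graphs with $s$ parts of relative size $\ell$ and one of relative size $1-s\ell$.

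\begin{thm}\label{profile_thm}\textbf{(Worst-Case Variance)} Suppose Assumption \ref{design_ass} holds.
\begin{enumerate}
\item[(a)] If $\min\{\pi_0,\pi_1\}\le1/3$, then $V(t)=\Lambda t(1-t)$ for all $t\in[0,1]$.
\item[(b)] If $\min\{\pi_0,\pi_1\}>1/3$ and $\pi_0\ne\pi_1$, let $r:=\min\{d_0/d_1,d_1/d_0\}\in(0,1)$. Then $V(t)=\Lambda t(1-t)$ whenever $r\le t/(1-t)\le1/r$.
\item[(c)] If $\pi_0=\pi_1=\pi>1/3$, then for all $t\in[0,1]$, with $e:=2\min\{t,1-t\}$,
\[
V(t)=\Lambda t(1-t)-\frac{3-1/\pi}6\,\bigl(\gamma(e)-e(2e-1)\bigr).
\]
\end{enumerate}
These values are attained with scalar outcomes, the Mann--Whitney rule and the isotone coupling. In particular, $V(1/2)=\Lambda/4$ in every design.
\end{thm}

In case (b) the tiers shrink with ratio $r$ toward a single point. Treatment helps the units above that point and harms those below it. For example, if the whole population is split $2:3$, then $\Lambda=14/9$ and $r=1/4$, and the bound is attained for all $t\in[0.2,0.8]$. We do not determine $V(t)$ in case (b) outside the stated range.

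In case (c) the correction is the gap between Razborov's bound and the earlier bound $e(2e-1)$ of \citet{Goo59}. It vanishes exactly when $|2t-1|\in\{1,\frac12,\frac13,\dots\}\cup\{0\}$. The graph of $V$ thus consists of infinitely many arcs, which touch the parabola $\Lambda t(1-t)$ at points accumulating at $t=1/2$.

\subsection{Minimax Risk}

The constant $\Lambda$ also limits what any other estimator can achieve.

\begin{thm}\label{minimax_thm}\textbf{(Minimax Risk)} Suppose Assumption \ref{design_ass} holds, outcomes are scalar, and $h$ is the Mann--Whitney rule. Then
\[
\lim_{N\to\infty}\ \inf_{\tilde\theta}\ \sup\ N\,\E(\tilde\theta-\theta)^2=\frac\Lambda4,
\]
where the supremum is over populations and the infimum is over all functions of the assignment and the observed outcomes. The limit is attained by $\hth$.
\end{thm}

With equal groups the minimax risk is asymptotic to $\max\{(2-q)/4,\,1/3\}/n$. In the worst case, therefore, learning $\theta$ for the $n$ participants is no easier than learning it for a population of $3n/2$ units from which they were drawn.

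\subsection{Asymptotic Size and Coverage}

\begin{thm}\label{size_thm}\textbf{(Size and Coverage)} Suppose Assumption \ref{design_ass} holds, and let $z>0$ and $0<\epsilon<1/2$. Then, with the extrema taken over populations,
\begin{align*}
\sup_{\theta\le1/2}\PP\left(\hth-\tfrac12>z\sigma_W\right)&\to1-\Phi(z/\sqrt\kappa),\\
\sup_{\theta=1/2}\PP\left(|\hth-\tfrac12|>z\sigma_W\right)&\to2-2\Phi(z/\sqrt\kappa),\\
\inf_{\epsilon\le\theta\le1-\epsilon}\PP(\theta\in CI)&\to2\Phi(z)-1.
\end{align*}
Moreover $\kappa\ge1$, with equality if and only if $\pi_0=\pi_1\ge1/3$.
\end{thm}

The limits are the same if attention is restricted to scalar outcomes and the Mann--Whitney rule. Unlike the variance bounds of Section \ref{bound_sec}, these statements about levels are asymptotic.

\appendix

\section{Randomization Moments}\label{moment_app}

Project $B$ orthogonally onto the arrays of the form $(a_i+b_j)_{i\ne j}$. The residual $\rho$ has zero row and column sums, and so do its symmetric and antisymmetric parts $\rho^\pm$. Since $\av{B_{ij}}=0$, we can move a constant between $a$ and $b$ so that both sum to zero. This gives (\ref{decomp}).

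Let $i,j,k,l$ be distinct units chosen at random. The conditional mean of $\rho_{ij}$ given any one of the four indices is zero, so products of residual and additive terms average to zero. For vectors $u,v$ that sum to zero, $\av{u_iv_i}=S_{uv}-S_{uv}/N$ and $\av{u_iv_j}=-S_{uv}/N$. Given $(i,j)$, the conditional means of $\rho_{ik}$, $\rho_{kj}$, $\rho_{jk}$ and $\rho_{kl}$ are, respectively,
\[
-\frac{\rho_{ij}}{N-2},\qquad-\frac{\rho_{ij}}{N-2},\qquad-\frac{\rho_{ji}}{N-2},\qquad\frac{\rho_{ij}+\rho_{ji}}{(N-2)(N-3)}.
\]
Also $\langle\rho_{ij}^2\rangle=D_++D_-$ and $\av{\rho_{ij}\rho_{ji}}=D_+-D_-$. Writing $G:=S^2_{a+b}/N$, we obtain
\begin{align}
\av{B_{ij}^2}&=S_a^2+S_b^2-G+D_++D_-,\label{m_pair}\\
\av{B_{ij}B_{ik}}&=S_a^2-G-(D_++D_-)/(N-2),\nonumber\\
\av{B_{ij}B_{kj}}&=S_b^2-G-(D_++D_-)/(N-2),\nonumber\\
\av{B_{ij}B_{jk}}&=S_{ab}-G-(D_+-D_-)/(N-2),\nonumber\\
\av{B_{ij}B_{kl}}&=-G+2D_+/\{(N-2)(N-3)\}.\nonumber
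\end{align}
Expanding the square of $\hth-\theta$ gives
\[
n_0n_1\V(\hth)=\av{B_{ij}^2}+(n_0-1)\av{B_{ij}B_{ik}}+(n_1-1)\av{B_{ij}B_{kj}}+(n_0-1)(n_1-1)\av{B_{ij}B_{kl}},
\]
and substitution yields (\ref{exact}). The same moments give
\begin{equation}\label{m_delta}
\Delta=S_a^2+S_b^2-S_{ab}-G-\frac{D_++3D_-}{N-2}.
\end{equation}
Finally, $f_i=a_i-b_i/(N-1)$ and $g_i=b_i-a_i/(N-1)$. As $|f_i|,|g_i|\le1$, it follows that $|a_i|,|b_i|\le2$ and $(a_i,b_i)=(f_i,g_i)+O(N^{-1})$. By orthogonality $D_++D_-\le\langle B_{ij}^2\rangle\le1/4$. This proves (\ref{leading}) and (\ref{delta_leading}).

\section{Proofs for Section \ref{bound_sec}}\label{bound_app}

\subsection*{Proof of Lemma \ref{triple_lem}} For $x,y,v\in[0,1]$,
\[
x-xy-xv+yv=x(1-y)(1-v)+(1-x)yv\ge0.
\]
Take $x=A_{ik}$, $y=A_{ij}$ and $v=A_{jk}$. The average of the left side is $\theta-(\Delta+\theta^2)$. Under the stated condition the right side is zero for every triple.\qed

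\subsection*{Proof of (\ref{square})} Here $c_0,c_1\ge0$. By (\ref{Lambda}), $u:=2-\Lambda$ is the smaller root of the convex quadratic $4(c_0-u)(c_1-u)-u^2$. This quadratic is nonnegative at $0$ and nonpositive at $\min\{c_0,c_1\}$, so $0\le u\le\min\{c_0,c_1\}$. Both inequalities are strict if $c_0,c_1>0$. Hence $d_w^2=c_w-u\ge0$ and $2d_0d_1=u$. The coefficients of $x^2$, $y^2$ and $xy$ in $\Lambda(x^2+y^2-xy)-Q(x,y)$ are $d_1^2$, $d_0^2$ and $u$, which proves the identity. At $(x,y)=(1,-1)$ it gives
\begin{equation}\label{three_lambda}
3\Lambda=\frac1{\pi_0}+\frac1{\pi_1}+(d_1-d_0)^2\ge4,
\end{equation}
where we used $\pi_0+\pi_1\le1$.\qed

\subsection*{Proof of Theorem \ref{bound_thm}} Suppose that $0\le\nu\le\lambda$ and that
\begin{align}
\left(\lambda-\frac1{n_1}\right)x^2+\left(\lambda-\frac1{n_0}\right)y^2-\nu xy+\frac{1-\lambda}N(x+y)^2&\ge0\quad\text{for all }x,y,\label{C1}\\
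(N-2)\lambda-(N+1)\nu-\frac{N-n}{n_0n_1}&\ge0,\label{C2}\\
(N-2)\lambda-(N-1)\nu-\frac{N-n}{n_0n_1}-\frac{2(n_0-1)(n_1-1)}{n_0n_1(N-3)}&\ge0.\label{C3}
\end{align}
By (\ref{exact}), (\ref{m_pair}) and (\ref{m_delta}), the difference $(\lambda-\nu)\langle B_{ij}^2\rangle+\nu\Delta-\V(\hth)$ is the sum of three terms. The first is the form in (\ref{C1}) at $(a_i,b_i)$, summed over $i$ and divided by $N-1$. The second and third are the left sides of (\ref{C2}) and (\ref{C3}), multiplied by $D_-/(N-2)$ and $D_+/(N-2)$. The difference is therefore nonnegative, and (\ref{pair}) and Lemma \ref{triple_lem} give $\V(\hth)\le\lambda\theta(1-\theta)$. We now choose $\lambda$ and $\nu$.

\emph{The bound (\ref{bound_a}).} Discard units at random from the larger group until it has $m$ members. The result is an experiment with two groups of size $m$, whose estimator has conditional mean $\hth$ given $(\cT,\cC)$. By Jensen's inequality we may thus assume $n_0=n_1=m$.

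Let $\lambda$ be the maximum in (\ref{bound_a}) and $\nu:=2(1/m-\lambda)$. Since $2/(3m)\le\lambda\le1/m$, we have $0\le\nu\le\lambda$. The left sides of (\ref{C1}) and (\ref{C2}) equal
\[
\frac{N-1}N\left(\lambda-\frac{N-m}{m(N-1)}\right)(x+y)^2\qquad\text{and}\qquad3N\left(\lambda-\frac{2m+1}{3m^2}\right),
\]
and both are nonnegative. After substituting for $\nu$, the left side of (\ref{C3}) is increasing in $\lambda$. At $\lambda=(2m+1)/(3m^2)$ it equals
\[
\frac{2(m-1)}{m^2}\left(\frac23-\frac{m-1}{N-3}\right),
\]
which is nonnegative because $m\le N/2$ and $N\ge6$. This proves (\ref{bound_a}).

\emph{Equality.} The two terms of the maximum differ by
\begin{equation}\label{switch}
\frac{N-m}{m(N-1)}-\frac{2m+1}{3m^2}=\frac{(m-1)(N-3m-1)}{3m^2(N-1)}.
\end{equation}
Replacing $(Y_i(0),Y_i(1))$ by $(-Y_i(1),-Y_i(0))$ transposes the Mann--Whitney array $A$, so we may assume $n_1=m$. If $Y_i(0)=0$ and $Y_i(1)\in\{-1,1\}$ for all $i$, then $m\hth$ is hypergeometric and
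\begin{equation}\label{hyper}
\V(\hth)=\theta(1-\theta)\frac{N-m}{m(N-1)}.
\end{equation}
This gives equality when $N\ge3m+1$. If $n_0=n_1$ and $N\le3m+1$, take $Y_i(0)=Y_i(1)=i$. Then $\theta=1/2$ and $\V(\hth)=\sigma_W^2=(2m+1)/(12m^2)$.

\emph{The bound (\ref{bound_b}).} If $N\ge3m+1$, the maximum in (\ref{bound_a}) is $\Lambda/(N-1)$ and we are done. Otherwise $\pi_0,\pi_1\ge1/3$. Return to the original group sizes and take $\lambda:=\Lambda/(N-2)$ and $\nu:=(1-6/N)\lambda$. Using $N\lambda=\Lambda+2\lambda$ and (\ref{square}), we find that $N$ times the form in (\ref{C1}) is
\[
(d_1x+d_0y)^2+\lambda(x+y)^2\ge0.
\]
By (\ref{three_lambda}), $\lambda\ge4/(3N)$. Therefore
\[
(N-2)\lambda-(N+1)\nu=\left(3+\frac6N\right)\lambda\ge\frac4N,\qquad
(N-2)\lambda-(N-1)\nu=\left(5-\frac6N\right)\lambda\ge\frac5N.
\]
On the other hand, $(N-n)/(n_0n_1)\le3/N$ because $n_0,n_1\ge N/3$. Since $1/n_0+1/n_1\ge4/N$, we also have
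\[
\left(1-\frac1{n_0}\right)\left(1-\frac1{n_1}\right)\le\left(1-\frac2N\right)^2\le\frac{N-3}N,
\]
so the last fraction in (\ref{C3}) is at most $2/N$. Thus (\ref{C2}) and (\ref{C3}) hold.\qed

\subsection*{Proof of Corollary \ref{twothirds_cor}} The condition is $N\le3m+1$. If it holds, (\ref{bound_a}) and (\ref{switch}) give $\V(\hth)\le\sigma_W^2$, and this value is attained. If $N\ge3m+2$, use (\ref{hyper}) with $\theta=\lfloor N/2\rfloor/N$. Then $\theta(1-\theta)\ge(1-N^{-2})/4$, and
\[
\V(\hth)-\sigma_W^2\ge\frac{(m-1)N(N-3m)-3m^2}{12m^2N^2}\ge\frac{3m^2-2m-4}{12m^2N^2}>0,
\]
as required.\qed

\subsection*{Proof of Proposition \ref{tier_prp}} We have $A_{ij}=1$ if $i$ is in a higher tier than $j$ or both are in the same positive tier, and $A_{ij}=0$ otherwise. If $A_{ij}=A_{jk}=1$, then either $i$ is in a higher tier than $k$ or all three units share a positive tier. In both cases $A_{ik}=1$. The argument for $A_{ij}=A_{jk}=0$ is symmetric, so Lemma \ref{triple_lem} holds with equality. The number of units placed below a point $l$ is within one of $Nl$, which gives the row and column means. The function that takes the value $l'$ on positive tiers and $l$ on negative tiers is nondecreasing, and $\theta$ is within $O(N^{-1})$ of a Riemann sum for it. Its integral is $\sum(l'-l)\{(l+l')/2\pm(l'-l)/2\}$, which is the stated limit.\qed

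\section{Proofs for Section \ref{large_sec}}

\subsection*{Proof of Theorem \ref{profile_thm}, parts (a) and (b)} By (\ref{bound_b}) it is enough to exhibit populations that attain the bound. As before we may assume $\pi_1\le\pi_0$. Set $r:=0$ in case (a), and note that $r=d_1/d_0$ in case (b). For $x\in[0,1]$ and $j=0,1,2,\dots$ take the tiers
\[
\bigl(x+(1-x)r^{j+1},\ x+(1-x)r^j\bigr)\ \text{positive},\qquad
\bigl(x-xr^j,\ x-xr^{j+1}\bigr)\ \text{negative},
\]
where $0^0=1$ and empty tiers are dropped. By Proposition \ref{tier_prp}, every unit satisfies
\[
1-\theta-g_i-x=r(\theta+f_i-x)+O(N^{-1}).
\]
Since $f$ and $g$ sum to zero, $rf_i+g_i=O(N^{-1})$. The same proposition gives $\Delta=\theta(1-\theta)$ and
\[
\theta\to t=\frac12+\frac{1-r}{1+r}\cdot\frac{1-2x}2 .
\]
As $x$ ranges over $[0,1]$, $t$ ranges over $[r/(1+r),1/(1+r)]$. In case (b), (\ref{leading}), (\ref{delta_leading}) and (\ref{square}) now show that $N\V(\hth)\to\Lambda t(1-t)$. In case (a) we have $g_i=O(N^{-1})$, so $N^{-1}\sum f_i^2\to t(1-t)$ by (\ref{delta_leading}). Then (\ref{leading}) gives the limit $(1/\pi_1-1)t(1-t)=\Lambda t(1-t)$.\qed

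\subsection*{Proof of Theorem \ref{profile_thm}, part (c)} Let $c:=3-1/\pi\in(0,1]$, so that $\Lambda=2-2c/3$. Comparing coefficients shows that $Q(x,y)=2(1-c)(x^2+y^2-xy)+c(x-y)^2$. With $M_{ij}:=A_{ij}-A_{ji}$ we have $f_i-g_i=\sum_{j\ne i}M_{ij}/(N-1)$, and hence
\begin{equation}\label{split}
N\V(\hth)=2(1-c)\Delta+c\av{M_{ij}M_{ik}}+o(1).
\end{equation}
We claim that along any sequence with $\theta\to t$,
\begin{equation}\label{raz}
\av{M_{ij}M_{ik}}\le\tfrac16\bigl(3e-\gamma(e)\bigr)+o(1).
\end{equation}
Since $|M_{ij}|\le\min\{A_{ij}+A_{ji},\,2-A_{ij}-A_{ji}\}$, there are symmetric weights $w_{ij}\in[|M_{ij}|,1]$ with $\av{w_{ij}}=2\min\{\theta,1-\theta\}$. Attach an independent uniform variable $U_{ij}=U_{ji}$ on $(0,1)$ to each unordered pair. Join $i$ and $j$ by an edge if $U_{ij}\le w_{ij}$, and put $\tilde M_{ij}:=\operatorname{sgn}(M_{ij})\one\{U_{ij}\le|M_{ij}|\}$. Then $\E[\tilde M_{ij}\tilde M_{ik}]=M_{ij}M_{ik}$.

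For a triple that spans $L$ edges, consider
\[
X:=\tilde M_{ij}\tilde M_{ik}+\tilde M_{ji}\tilde M_{jk}+\tilde M_{ki}\tilde M_{kj}.
\]
If $\tilde M$ is nonzero on at most one of the three pairs, then $X=0$. If it is nonzero on exactly two, then $X=\pm1$. If it is nonzero on all three, the three terms have product $-1$, so $X\le1$. Thus
\begin{equation}\label{count}
X\le\one\{L\ge2\}\le\tfrac12\bigl(L-\one\{L=3\}\bigr).
\end{equation}
Averaging over triples and taking expectations, we find that $6\av{M_{ij}M_{ik}}$ is at most $3\av{w_{ij}}$ minus the expected triangle density of the random graph. Its edge density converges to $e$ in probability, by Chebyshev's inequality. By Razborov's theorem its expected triangle density is at least $\gamma(e)-o(1)$. This proves (\ref{raz}).

Lemma \ref{triple_lem}, (\ref{split}) and (\ref{raz}) give
\[
V(t)\le2(1-c)t(1-t)+\tfrac c6\bigl(3e-\gamma(e)\bigr).
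\]
This is the stated expression, because $3e-e(2e-1)=8t(1-t)$.

For $t=1/2$ the value is attained by $Y_i(0)=Y_i(1)=i$. For $t\ne1/2$ take $s$ tiers of length $\ell$ and one of length $1-s\ell$, as in (\ref{gamma}), all with the sign of $t-1/2$. The squared lengths sum to $1-e$, so Proposition \ref{tier_prp} gives $\theta\to t$ and $\Delta=\theta(1-\theta)$. Here $w_{ij}=|M_{ij}|$ defines the extremal multipartite graph, and $M_{ij}$ is the sign of the difference between the tiers of $i$ and $j$. Each triple spans zero, two or three edges, and $X=1$ in the last two cases. Hence (\ref{count}) and (\ref{raz}) hold with equality.\qed

\subsection*{Proof of Theorem \ref{minimax_thm}} The upper bound follows from (\ref{bound_b}) and unbiasedness. For the lower bound, let $P$ be a law of $(Y(0),Y(1))$ with marginals $P^0$ and $P^1$, and define
\[
\theta_P:=\iint h\,dP^1dP^0,\qquad f_P(y_1):=\int h(y_1,\cdot)\,dP^0-\theta_P,\qquad g_P(y_0):=\int h(\cdot,y_0)\,dP^1-\theta_P.
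\]
Let $v(P):=\E_PQ(f_P(Y(1)),g_P(Y(0)))$. When $P$ is the law of the outcomes at a uniform position in a system of tiers, $v(P)$ is the limit of $N\V(\hth)$ for the corresponding tiered populations. The preceding proofs thus give discrete laws with $v(P)$ arbitrarily close to $\Lambda/4$; in case (c), let $t\to1/2$. Since $v$ is continuous in total variation, we may take $P$ to be supported on a finite product set, with positive mass at each of its points. It suffices to bound the lower limit of the normalized minimax risk by $v(P)$ from below.

For $\beta\in[-\eta,\eta]^2$ and small $\eta>0$, define the probability mass function
\[
P_\beta:=P+\beta_1\left(\frac{f_P}{\pi_1}+\frac{g_P}{\pi_0}\right)P^0\otimes P^1+\beta_2\,(f_P+g_P)\,P.
\]
Give $\beta$ the density $\omega(\beta)\propto\cos^2(\pi\beta_1/2\eta)\cos^2(\pi\beta_2/2\eta)$, where $\pi$ is here the usual constant. This density vanishes on the boundary and has finite Fisher information. Given $\beta$, draw a population $Z$ of $N$ independent units from $P_\beta$, and then run the experiment. Let $O$ denote the assignment together with the observed outcomes. Write $p_\beta(O)$ and $p_\beta(Z)$ for the two likelihoods, and set
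\[
W:=\frac{\partial}{\partial\beta_1}\log\{\omega(\beta)p_\beta(O)\}-\frac{\partial}{\partial\beta_2}\log\{\omega(\beta)p_\beta(Z)\}.
\]
Expectations and $L^2$ norms now refer to the joint law of $\beta$, $Z$ and the assignment. Integrating over $\beta_1$ shows that the first term of $W$ has conditional mean zero given $O$. Integrating over $\beta_2$ shows that the second has conditional mean zero given $Z$ and the assignment, and these determine $O$. So $W$ is orthogonal to every function of $O$.

Given $\beta$ and the assignment, $\hth$ and $\theta$ are U-statistics in independent variables, with bounded kernels and common mean $\theta_{P_\beta}$. Their projections give $N(\hth-\theta)=\sum_i\zeta_i+R$, where $\|R\|=O(1)$ and
\[
\zeta_i:=\left(\frac{N\one\{i\in\cT\}}{n_1}-1\right)f_{P_\beta}(Y_i(1))+\left(\frac{N\one\{i\in\cC\}}{n_0}-1\right)g_{P_\beta}(Y_i(0)).
\]
The $\zeta_i$ are conditionally independent and centered, so $N\|\hth-\theta\|^2\to\int v(P_\beta)\omega(\beta)d\beta=v(P)+O(\eta)$.

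Apart from the derivatives of $\log\omega$, whose norm does not depend on $N$, $W$ is also a sum of conditionally independent centered terms, one for each unit. At $\beta=0$, the $\beta_1$-scores of the two marginals are $f_P/\pi_1$ and $g_P/\pi_0$, and the $\beta_2$-score of the joint law is $f_P+g_P$. The term for unit $i$ therefore differs from $\zeta_i$ by at most $C\eta+o(1)$, where $C$ depends only on $P$, $\pi_0$ and $\pi_1$. It follows that $\delta:=\|\hth-\theta-W/N\|$ satisfies $\sqrt N\delta\le C\eta+o(1)$. For any estimator $\tilde\theta$, orthogonality of $W$ and $\tilde\theta-\hth$ gives
\[
\|\tilde\theta-\theta\|\ge\|\tilde\theta-\hth+W/N\|-\delta\ge\|W/N\|-\delta\ge\|\hth-\theta\|-2\delta.
\]
The worst-case risk of $\tilde\theta$ is at least $\|\tilde\theta-\theta\|^2$. Letting $N\to\infty$ and then $\eta\to0$ completes the proof.\qed

\subsection*{Proof of Theorem \ref{size_thm}} We first show that
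\begin{equation}\label{clt}
N\V(\hth)\to\sigma^2\quad\text{implies}\quad\sqrt N(\hth-\theta)\stackrel d\to\mathcal N(0,\sigma^2)
\end{equation}
along any sequence or subsequence of populations. For $\sigma=0$ this is Chebyshev's inequality, so let $\sigma>0$. By (\ref{exact}) applied to $\rho$, the residual contributes a term with mean zero and variance $O(N^{-2})$. The remaining term is $\sum_{\cT}a_i/n_1+\sum_{\cC}b_i/n_0$. After centering, it can be written as $\sum_i\xi_{i\Pi(i)}$, where $\Pi$ is a uniform permutation and $\xi$ is an $N\times N$ array with zero row and column sums and entries of order $1/N$. By the theorem of \citet{Bol84}, if such a sum has variance $\tau^2>0$, its Kolmogorov distance from $\mathcal N(0,\tau^2)$ is at most a universal constant times $\sum_{i,j}|\xi_{ij}|^3/(N\tau^3)$. Here that bound is $O(N^{-1/2})$, which proves (\ref{clt}).

Note that $N\sigma_W^2\to\Lambda/(4\kappa)$. Every sequence of populations has a subsequence along which $\theta\to t$ and $N\V(\hth)\to\sigma^2$, and (\ref{bound_b}) gives $\sigma^2\le\Lambda t(1-t)\le\Lambda/4$. By (\ref{clt}), the stated limits are thus asymptotic upper bounds for the two suprema and an asymptotic lower bound for the infimum.

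They are attained by any sequence with $\theta=1/2$ and $N\V(\hth)\to\Lambda/4$. In case (c) of Theorem \ref{profile_thm}, take $Y_i(0)=Y_i(1)=i$. In cases (a) and (b), take the tiers with $x=1/2$ and place the units symmetrically about $1/2$. If $N$ is odd, give the middle unit the outcomes $Y(0)=Y(1)=1/2$, which does not affect the limit in (\ref{leading}). The reflection $y\mapsto1-y$ maps this population to itself and reverses every comparison, so $\theta=1/2$ exactly.

Finally, $\kappa\ge1$ is equivalent to $3\Lambda\ge1/\pi_0+1/\pi_1$. If $\pi_0,\pi_1\ge1/3$, this is (\ref{three_lambda}), with equality exactly when $d_0=d_1$, that is, when $\pi_0=\pi_1$. If $\pi_*:=\min\{\pi_0,\pi_1\}<1/3$, then $3\Lambda=3/\pi_*-3>2/\pi_*\ge1/\pi_0+1/\pi_1$.\qed

\end{document}
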